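\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}\,}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Fluctuations of a Scheduled Queue at and near Critical Loading,\\ for Arbitrary I.I.D. Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a single server with deterministic service times whose customers hold appointments one time unit apart and miss them by i.i.d.\ perturbations $\xi$, normalized to have median zero. We determine the size of the workload's fluctuations, at critical loading and in heavy traffic, for every perturbation distribution and with no moment assumption. At critical loading, one plus the variance of the workload at time $t$ is within absolute constant factors of $1+\e\min(|\xi|,t)$. The reason is that the workload equals a constant plus a count of early customers minus a count of late ones, up to an error that we bound for every distribution. The error has bounded variance if and only if $\Pro(|\xi|\ge x)=O(1/x)$. The same condition is necessary and sufficient for the server to be idle at time $t$ with probability $O(1/t)$. We deduce a Gaussian heavy traffic limit when $\e\min(|\xi|,t)$ is unbounded and slowly varying, as it is for Cauchy perturbations. For finite mean perturbations whose right tail satisfies a monotonicity condition, the centered workload converges without rescaling to an explicit limit.
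\end{abstract}

\section{Introduction}

This paper concerns the $S/D/1$ queue, a single server queue with deterministic service times that is fed by \textit{scheduled traffic}. Customer $j\in\Z$ has an appointment at time $j+U$ and arrives at time $j+U+\xi_j$. The perturbations $\xi_j$ are independent and identically distributed (i.i.d.) copies of a random variable (rv) $\xi$. The independent rv $U$ is uniform on $(0,1)$ and makes the arrivals time-stationary.

Clinics and runways use schedules in order to run close to full utilization. For renewal traffic with finite variance, heavy traffic theory describes the whole distribution of the workload in that regime. One would like to know in the same way how variable the workload of a scheduled system is, and what causes the variability.

The model goes back to \cite{Winsten59}. With random service times, the perturbations disappear from the heavy traffic limit (see \cite{Kingman62} and \cite{ACGX22}), so it is deterministic service that exposes them. \cite{Chen97} found that the critically loaded $S/D/1$ queue is stable when $\xi$ is bounded. \cite{AG22} proved that if $\e|\xi|<\infty$, it is stable exactly when $\xi^+=\max(\xi,0)$ is bounded. Thus the usual unbounded models of lateness are all unstable. For Pareto-like perturbations with finite mean, \cite{ACGX22} identify the first-order growth of the workload. For Pareto-like tails of index less than one, \cite{AG12} obtain a heavy traffic limit driven by fractional Brownian motion. For Cauchy-like tails, \cite{AG23} show that the rescaled arrival process has Gaussian finite-dimensional limits but is not tight, so that no limit theorem for the workload follows from it.

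We make no assumption on the distribution of $\xi$. Adding a constant to $\xi$ does not change the law of the arrival process, so we take $0$ to be a median of $\xi$. Let $N(a,b]$ be the number of arrivals in $(a,b]$. Each customer brings one unit of work, and the server works at rate $1+\eps$, where $0\le\eps\le1$. Following \cite{Loynes62}, we observe at time $0$ a queue that was empty at time $-t$. Its workload is
$$W_\eps(t)=\sup_{0\le s\le t}\big[N(-s,0]-(1+\eps)s\big].$$
Thus $W(t)\overset{\Delta}{=}W_0(t)$ describes critical loading, and $W_\eps(\infty)$ is the steady-state workload when $\eps>0$. We compare the workload with the much simpler rv
$$Z(t)=\sum_{0<j+U\le t}I(j+U+\xi_j\le0)-\sum_{-t<j+U\le0}I(j+U+\xi_j>0).$$
This is the number of early customers minus the number of late ones, among those with an appointment within $t$ of the present. Put
$$G(x)=\Pro(|\xi|\ge x),\qquad v(t)=\e\min(|\xi|,t),\qquad \kappa(t)=\Big(1+\sup_{0\le x\le t}xG(x)\Big)^{1/2}.$$
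Note that
\begin{equation}\label{kappa}
\kappa(t)^2\le1+v(t),\qquad \kappa(t)\le\kappa(bt)\le b^{1/2}\kappa(t)\quad\text{for }b\ge1.
\end{equation}
For $\eps>0$ there is therefore a unique $t_\eps\ge1$ with $\eps t_\eps=\kappa(t_\eps)$. We set $t_0=\infty$ and $\tau=\min(t,t_\eps)$. We always take $1\le t\le\infty$ and $\tau<\infty$.

Our main result, Theorem~1, gives
\begin{equation}\label{intro}
\var\big(W_\eps(t)-Z(\tau)\big)\le C\kappa(\tau)^2,\qquad \Pro(W(t)=0)\le C\kappa(t)/t,
\end{equation}
with one constant $C$ for all perturbation distributions, loads and horizons. Theorem~2 shows that at critical loading both bounds have the right order, in the sense of running suprema over $t$ and up to an additive constant. It also shows that $1+\var W_\eps(t)$ is always within absolute constant factors of $1+v(\tau)$.

Two limit laws follow. If $G(x)\sim d/x$ with $d>0$, then
\begin{equation}\label{cauchy}
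\frac{W_\eps(\infty)-\e W_\eps(\infty)}{\sqrt{d\log(1/\eps)}}\Rightarrow\mathcal N(0,1)
\end{equation}
as $\eps\downarrow0$, where $\Rightarrow$ denotes weak convergence; see Corollary~1. If $\e|\xi|<\infty$ and the right tail satisfies a monotonicity condition, then $W_\eps(\infty)-\e W_\eps(\infty)$ converges, with no rescaling, to $Z(\infty)+U$ minus its mean; see Theorem~3. We center at the mean throughout and do not compute it.

The difficulty in (\ref{intro}) is clearest for Cauchy-like tails. There $\kappa$ is bounded and the arrival process is logarithmically correlated, so (\ref{intro}) asserts that the centered maximum of such a process is tight. For branching random walks, tightness can be proved without knowing the centering, by means of the recursion on the tree; see \cite{DH91}, \cite{BZ09} and \cite{Fang12}. For logarithmically correlated Gaussian fields, \cite{BZ12} and \cite{DRZ17} use Gaussian comparison and compute the centering to within a constant. Our process has no such recursion, is not Gaussian, and has a variance that may change erratically from scale to scale. We borrow from \cite{BZ09} the plan of controlling the right tail first and deducing the left tail from it. To control the right tail, we resample one customer at a time, as in the method of exchangeable pairs (\cite{Stein86}, \cite{Chatterjee07}), with weights adapted to the location of the maximum.

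\section{The Main Result}

In Sections 2 and 3, $c$ and $C$ denote positive absolute constants, and $C_p$ depends only on $p\ge1$. Their values may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm and $\overline Y=Y-\e Y$.

Put $T_j=j+\xi_j$, let $N_0$ count the $T_j$'s, and for $s\in\Z$ let $\zeta_j(s)=I(T_j>s)-\Pro(T_j>s)$. For integers $s\le s'$,
\begin{equation}\label{count}
N_0(s,s']-(s'-s)=\sum_j\big[\zeta_j(s)-\zeta_j(s')\big].
\end{equation}
Let $q_j(s)=\Pro(T_j>s)$ if $j\le s$, and $q_j(s)=\Pro(T_j\le s)$ if $j>s$. Up to sign, $\zeta_j(s)$ is a centered indicator of an event of probability $q_j(s)\le1/2$. The two values of $q_j(s)$ with $|j-s|=d\ge1$ add up to
$$g(d)\overset{\Delta}{=}\Pro(\xi>d)+\Pro(\xi\le-d)\le G(d).$$

A \textit{block} is a set of integers $B=[a,a+r)$. We put $B^*=[a-r,a+2r)$ and
$$X_B(s)=\sum_{j\in B^*}\zeta_j(s),\qquad M_B=\max_{s\in B}X_B(s).$$
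The law of $M_B$ depends only on $r$. We write $M_r=M_{[0,r)}$ and $F_r(y)=\Pro(M_r\ge y)$.

We will use a standard bound. A centered sum of independent indicators, taken with arbitrary signs, has $L^p$ norm at most $C_p(1+\mu^{1/2})$, where $\mu$ is the sum of their means. For the indicators $I(a<T_j\le s)$, the same bound holds for the supremum over $a\le s\le b$, with $\mu$ computed at $s=b$. Indeed, symmetrizing and conditioning on the $T_j$'s leaves the maximum of a simple random walk, whose number of steps has $L^p$ norm at most $C_p(1+\mu)$. The expected number of $j\notin B^*$ with $T_j\in(a,a+r-1]$ is at most $rG(r)$. Hence, for any set $J$ disjoint from $B^*$,
\begin{equation}\label{osc}
\Big\|\max_{s,s'\in B}\Big|\sum_{j\in J}[\zeta_j(s)-\zeta_j(s')]\Big|\Big\|_p\le C_p\kappa(r).
\end{equation}

We first prove that $M_n$ has fluctuations of order at most $\kappa(n)$. The idea is to look at the set of times at which a high level is reached. If distant customers contribute much to the value there, then resampling them shows that the maximum is often close to that level (Proposition~2). If they contribute little, then the two ends of the set require two independent rare events, which Proposition~1 controls.

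In Propositions 1--3, $n\ge8$ is a power of two, and a \textit{scale} is a number $r\in\{1,2,4,\dots,n/8\}$. We write $B_0=[0,n)$, $X=X_{B_0}$, $M=M_n$, and
$$\kappa=\kappa(n),\qquad\theta=\frac1{256\kappa},\qquad V(x)=\sum_{x<d\le2n}g(d).$$
We have $g(d)\le\kappa^2/d$ for $d\le n$, and $V(n)\le\kappa^2$. Therefore,
\begin{equation}\label{V}
V(x)\le\kappa^2\big(2+\log(n/x)\big),\qquad1\le x\le n.
\end{equation}

\begin{prop}
For every scale $r$ and every real $y$,
$$F_n\big(y+4\theta V(r)-65\kappa\big)\ge c\min\big(1,(n/r)^{3/4}F_r(y)\big).$$
\end{prop}

\begin{proof}
We use the second moment method with a small exponential tilt, as in the $L^2$ theory of multiplicative chaos (\cite{Kahane85}). Let $k=n/(8r)$ and $B_i=[8(i-1)r,8(i-1)r+r)$ for $1\le i\le k$. The $B_i^*$'s are disjoint. Let $s_i$ be the first maximizer of $X_{B_i}$ on $B_i$, and put $R_i=X(s_i)-M_{B_i}$. With $\Gamma=B_0^*\setminus\bigcup_{i\ge1}B_i^*$ and $\lambda=64\theta=1/(4\kappa)$, define
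$$\Lambda(s)=\prod_{j\in\Gamma}\frac{e^{\lambda\zeta_j(s)}}{\e e^{\lambda\zeta_j(s)}},\qquad \Xi=\sum_{i=1}^kI\big(M_{B_i}\ge y,\ R_i\ge4\theta V(r)-65\kappa\big)\Lambda(s_i).$$
It suffices to bound $\Pro(\Xi>0)$ from below.

Any $8r$ consecutive members of $B_0^*$ include at least $5r$ members of $\Gamma$. Since $q_j(s)$ is monotone on each side of $s$, for $s\in B_i$ we have
$$\sum_{j\in\Gamma}q_j(s)\ge5r\sum_{l=1}^kg(8rl)\ge\frac58\sum_{8r<d\le n}g(d)\ge\frac12\big(V(r)-4\kappa^2\big).$$
A tilt of size at most $\lambda$ changes the variance of an indicator by a factor in $[e^{-\lambda},e^\lambda]$. So, under the measure with density $\Lambda(s)$, each $\zeta_j(s)$ with $j\in\Gamma$ has mean at least $\lambda q_j(s)/4$ and variance at most $2q_j(s)$. Condition on the customers in $B_i^*$ and tilt by $\Lambda(s_i)$. Then $R_i$ has mean at least $\lambda(V(r)-4\kappa^2)/8$ and variance at most $2V(r)$. Since $2V(r)^{1/2}\le\lambda V(r)/16+16/\lambda$, Chebyshev's inequality gives $R_i\ge4\theta V(r)-65\kappa$ with tilted probability at least $1/2$. Hence $\e\Xi\ge ku/2$, where $u=F_r(y)$.

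For $s\in B_i$ and $s'\in B_l$ with $s\le s'$, independence gives
$$\e\Lambda(s)\Lambda(s')\le\exp\Big((e^\lambda-1)^2\sum_{j\in\Gamma}\Pro(T_j\le s)\Pro(T_j>s')\Big).$$
Each $j\in\Gamma$ satisfies $\max(s'-j,j-s)>(1+|i-l|)r$, so the sum is at most $V((1+|i-l|)r)$. Also $(e^\lambda-1)^2\le1/(4\kappa^2)$. By (\ref{V}), the expectation is at most $C(k/(1+|i-l|))^{1/4}$. The pairs $(M_{B_i},s_i)$ are independent of one another and of $\Lambda$, so
$$\e\Xi^2\le C\big(uk^{5/4}+u^2k^2\big).$$
The result follows from $\Pro(\Xi>0)\ge(\e\Xi)^2/\e\Xi^2$.
\end{proof}

We next separate the contribution of distant customers. For a scale $r$ and $s\in\Z$, put
$$J^\pm(r,s)=\big\{j\in B_0^*:\pm(\lfloor s/r\rfloor-\lfloor j/r\rfloor)\ge2\big\},\qquad X^\pm(r,s)=\sum_{j\in J^\pm(r,s)}\zeta_j(s).$$
For $j\in B_0^*$, membership in $J^\pm(r,s)$ implies $\pm(s-j)>r$ and is implied by $\pm(s-j)\ge2r$. If $B=[lr,(l+1)r)$ contains $s\in B_0$, then
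\begin{equation}\label{split}
X(s)=X_B(s)+X^+(r,s)+X^-(r,s).
\end{equation}

We use the familiar device of two dyadic grids shifted by one third. For $i=0,1$, the \textit{$r$-cells} of grid $i$ are the intersections of $B_0$ with the intervals $[32rl,32r(l+1))+4ni/3$, $l\in\Z$. Within a grid the cells are nested. At a given scale, endpoints from different grids are at least $32r/3$ apart. So every subset of $B_0$ of diameter less than $32r/3$ lies in an $r$-cell of one of the grids.

Fix a level $m$ and a number $A\ge1$, and put
$$\cC=\{s\in B_0:X(s)\ge m\},\qquad a_r=A\kappa^2+V(r).$$
Let $S$ be the event that $\cC\ne\emptyset$ and that $X^\pm(r,s)>2\theta a_r$ for some sign, some scale $r$, and some $s$ in an $r$-cell that contains $\cC$.

\begin{prop}
For every real $m$ and every $A\ge1$,
$$\Pro(S,\ M\ge m+1)\le\frac4\theta\,\Pro(m\le M<m+1)+\frac CA\,\Pro(M\ge m).$$
\end{prop}

\begin{proof}
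Fix a grid and a sign, and let $S_0$ be the corresponding part of $S$. There are four such parts. When $\cC\ne\emptyset$, let $z_r$ be the $r$-cell containing $\cC$, for those scales at which there is one. Let $\cA$ be the list of pairs $\nu=(r,s)$ with $s\in z_r$, ordered by decreasing $r$ and then by increasing $s$. The list is empty if $\cC$ is. Define
$$J_\nu=J^\pm(r,s),\qquad x_\nu=\frac{X^\pm(r,s)}{a_r},\qquad\Pi_\nu=\max_{\nu'\le\nu}\min\big(1,(x_{\nu'}/\theta-1)^+\big).$$
Let $\pi_\nu\ge0$ be the increment of $\Pi$ at $\nu$, starting from $0$. The $\pi_\nu$'s add up to at most $1$, and to exactly $1$ on $S_0$. Moreover, $\pi_\nu>0$ implies $x_\nu>\theta$. With $f=I(M\ge m+1)$, it follows that
\begin{equation}\label{start}
\theta\,\Pro(S_0,\ M\ge m+1)\le\e\Big[f\sum_{\nu\in\cA}\pi_\nu x_\nu\Big].
\end{equation}

For $j\in B_0^*$, replace $T_j$ by an independent copy $T_j'$, and mark the resulting quantities with a prime. Put
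$$w_\nu=I(j\in J_\nu,\ T_j'\le s<T_j)/a_r.$$
Averaging $I(T_j'\le s<T_j)-I(T_j\le s<T_j')$ over $T_j'$ gives $\zeta_j(s)$. If we interchange $T_j$ and $T_j'$ in the second term, the right side of (\ref{start}) becomes
$$\sum_j\e\Big[f\sum_{\nu\in\cA}\pi_\nu w_\nu-f'\sum_{\nu\in\cA'}\pi_\nu'w_\nu\Big].$$
Only the event $\{T_j'<T_j\}$ contributes, and there $X-1\le X'\le X$. If also $f=1$, then $\emptyset\ne\cC'\subset\cC$, so that $\cA$ is an initial segment of $\cA'$. The last display is therefore at most $\Sigma_1+\Sigma_2$, where
$$\Sigma_1=\sum_j\e\Big[I(m\le M'<m+1)\sum_{\nu\in\cA'}\pi'_\nu w_\nu\Big],\qquad\Sigma_2=\sum_j\e\Big[f\sum_{\nu\in\cA}(\pi_\nu-\pi'_\nu)w_\nu\Big].$$

Interchanging $T_j$ and $T_j'$ once more gives
$$\Sigma_1=\e\Big[I(m\le M<m+1)\sum_{\nu\in\cA}\frac{\pi_\nu}{a_r}\sum_{j\in J_\nu}I(T_j\le s)\Pro(T_j>s)\Big].$$
For the sign $+$, the inner sum is at most $\sum_{j\in J_\nu}q_j(s)\le V(r)$. For the sign $-$, it is at most $\sum_{j\in J_\nu}q_j(s)-X^-(r,s)$, which is at most $V(r)$ whenever $\pi_\nu>0$. Hence $\Sigma_1\le\Pro(m\le M<m+1)$.

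We turn to $\Sigma_2$. Fix $j$ and suppose that $f=1$ and $T_j'<T_j$. Then $x_\nu-x_\nu'=w_\nu$. So $D_\nu=\Pi_\nu-\Pi'_\nu$ is non-negative, and is at most the larger of its preceding value and $w_\nu/\theta$. Call a maximal string of consecutive pairs in $\cA$ with $w_\nu>0$ a \textit{run}. Along a run, $w_\nu$ is non-increasing. Number the pairs of a run $1,\dots,l$, let $D_0\geq 0$ be the value of $D$ just before it, and put $w_{l+1}=0$. The run contributes
$$\sum_{i=1}^l(D_i-D_{i-1})w_i=\sum_{i=1}^l(D_i-D_0)(w_i-w_{i+1})\le\frac{w_1^2}\theta.$$
Thus a run that starts at scale $r$ contributes at most $1/(\theta a_r^2)$.

The set $H_r=\{s\in\Z:j\in J^\pm(r,s),\ T_j'\le s<T_j\}$ is an interval, so at most one run starts at scale $r$. Suppose that one does. We claim that for at least one $T\in\{T_j,T_j'\}$,
\begin{equation}\label{claim}
|T-j|>r\quad\text{and}\quad\min(|j-x|,|T-x|)\le68r
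\end{equation}
for all $x\in\cC$. Take $s\in z_r\cap H_r$. Depending on the sign, either $T_j>s>j+r$ or $T_j'\le s<j-r$. This proves the claim if $r=n/8$, or if $j$ is within $4r$ of $z_{2r}$. In the remaining case, $j\in J^\pm(2r,s')$ for all $s'\in z_{2r}$. We cannot have $z_{2r}\subset H_{2r}$, since then $z_r\subset H_r$ and the run would have started earlier. So $[T_j',T_j)$ contains $s$ but omits some $s'\in z_{2r}$. One of its endpoints lies between $s$ and $s'$, and that endpoint satisfies (\ref{claim}).

If the claim holds with $T=T_j'$, take $x=\min\cC$, and note that $T_j'$ is independent of $\cC$. If it holds with $T=T_j$, take $x=\min\cC'$. Interchanging $T_j$ and $T_j'$ turns this case into the first one. For fixed $x$, the probabilities that $T_j'$ satisfies (\ref{claim}) add up over $j$ to at most $2(136r+1)g(r)$. Consequently,
$$\Sigma_2\le\frac C\theta\,\Pro(M\ge m)\sum_r\frac{rg(r)}{a_r^2}.$$
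Now $rg(r)/2\le a_{r/2}-a_r\le\kappa^2\le a_r$. So the term of index $r$ is at most $4(1/a_r-1/a_{r/2})$, and the sum is at most $4/(A\kappa^2)$. Since $\theta\kappa=1/256$, the result follows from (\ref{start}).
\end{proof}

\begin{prop}
There is an absolute constant $C_0\ge1$ such that for every real $m$,
\begin{equation}\label{tail}
F_n(m)\le C_0\kappa\,\big[F_n(m)-F_n(m+1)\big]+C_0F_n(m-C_0\kappa)^2.
\end{equation}
\end{prop}

\begin{proof}
Choose $A$ so that $C/A\le1/2$ in Proposition~2. Suppose that $\cC\ne\emptyset$ and $S$ fails. Let $r$ be the smallest scale for which the diameter of $\cC$ is less than $32r/3$. Then $\cC$ lies in an $r$-cell. By (\ref{split}), every block $B=[lr,(l+1)r)$ that meets $\cC$ has $M_B\ge m-4\theta a_r$.

If $r>1$, the diameter is at least $16r/3$. So two of these blocks have indices $l$ that differ by at least $3$ and at most $11$. The maxima of two such fixed blocks are independent. If $r=1$, then $|M_1|\le3$ forces $F_1(m-4\theta a_1-6)=1$. Taking a union over the possibilities,
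$$\Pro(S^c,\ M\ge m)\le11\sum_r\frac nr\,F_r(y_r)^2,\qquad y_r=m-4\theta a_r-6.$$
Put $\beta=F_n(m-(71+A)\kappa)$. Proposition~1 gives $\beta\ge c\min(1,(n/r)^{3/4}F_r(y_r))$ for every scale $r$. If $\beta<c$, the sum is at most $(\beta/c)^2\sum_r(r/n)^{1/2}$, so that $\Pro(S^c,M\ge m)\le C\beta^2$. If $\beta\ge c$, this last bound is trivial. Together with Proposition~2, it yields
$$F_n(m)\le(1+4/\theta)\big[F_n(m)-F_n(m+1)\big]+\tfrac12F_n(m)+C\beta^2,$$
proving the result.
\end{proof}

\begin{prop}
If $n\ge8$ is a power of two, then $\|\overline M_n\|_p\le C_p\kappa(n)$ for every $p\ge1$, and $|\e M_{2n}-\e M_n|\le C\kappa(n)$.
\end{prop}

\begin{proof}
Put $\delta=1/(8C_0)$, $\lambda=1/(4C_0\kappa)$ and $m_n=\sup\{m:F_n(m)\ge\delta\}$. Then $F_n(m_n)\ge\delta$, while $F_n(m_n+y)<\delta$ for $y>0$. The integral $\Phi=\int_0^\infty e^{\lambda y}F_n(m_n+y)\,dy$ is finite because $|M_n|\le3n$. Applying (\ref{tail}) for $y>C_0\kappa$, we obtain
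$$\Phi\le C_0\kappa\delta e^{1/4}+C_0\kappa(\lambda\Phi+\delta)+C_0\delta e^{1/4}\Phi\le\kappa/2+\Phi/2.$$
Thus $\e\exp(\lambda(M_n-m_n)^+)=1+\lambda\Phi\le2$, and
\begin{equation}\label{upper}
\|(M_n-m_n)^+\|_p\le C_p\kappa(n).
\end{equation}

Next, let $K$ be a power of two and divide $[0,Kn)$ into $K$ blocks $B$ of length $n$. For $s\in B$, the customers in $[0,Kn)^*\setminus B^*$ satisfy $\sum_jq_j(s)\le2K\kappa(n)^2$. In view of (\ref{osc}),
\begin{equation}\label{glue}
\big\|M_{Kn}-\max_BM_B\big\|_p\le C_{p,K}\,\kappa(n),
\end{equation}
where $C_{p,K}$ depends only on $p$ and $K$. By (\ref{upper}) and Markov's inequality, it follows that $m_{Kn}\le m_n+C_{p,K}\kappa(n)$, after enlarging the constant.

Choose $K=K(p)$ with $(1-\delta)^{K/4-1}\le2^{-p}$. The maxima of every fourth block are independent, so for $y\ge0$,
$$\Pro\big(\max_BM_B<m_n-y\big)\le2^{-p}\,\Pro(M_n<m_n-y).$$
Hence $\Delta_n=\|(m_n-M_n)^+\|_p$ satisfies $\Delta_{Kn}\le\Delta_n/2+C_p\kappa(n)$. For $n<8K$ we have $\Delta_n\le48K$. Since $\kappa(\cdot)$ is non-decreasing, induction gives $\Delta_n\le C_p\kappa(n)$. With (\ref{upper}), this proves the first assertion. The second then follows from (\ref{glue}) with $K=2$.
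\end{proof}

We now return to the queue.

\begin{theorem}
Let $\xi$ have any distribution with median $0$. Suppose that $0\le\eps\le1$, $1\le t\le\infty$ and $\tau=\min(t,t_\eps)<\infty$. Then, for every $p\ge1$,
\begin{equation}\label{main}
\big\|\overline W_\eps(t)-\overline Z(\tau)\big\|_p\le C_p\kappa(\tau),\qquad\|W_\eps(t)-W(\tau)\|_p\le C_p\kappa(\tau).
\end{equation}
Furthermore, for $1\le t<\infty$,
\begin{equation}\label{idle}
\|W(2t)-W(t)\|_p\le C_p\kappa(t),\qquad\Pro(W(t)=0)\le C\kappa(t)/t.
\end{equation}
\end{theorem}

\begin{proof}
Let $n\ge8$ be a power of two, and let $B=[-n,0)$. Rounding the endpoints of the intervals shows that $W(n)$ differs from $\max_{s\in B}[N_0(s,-1]-(-1-s)]$ by at most $1+N_0(-1,0]+N_0(-n-1,-n]$. By (\ref{count}) and (\ref{osc}),
$$\|W(n)-M_B+X_B(-1)\|_p\le C_p\kappa(n).$$
Similarly, $Z(t)$ differs from $\sum_{|j|\le t}[I(T_j\le-1)-I(j\le-1)]$ by at most $2+N_0(-1,0]$, so
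\begin{equation}\label{Z}
\Big\|\overline Z(t)+\sum_{|j|\le t}\zeta_j(-1)\Big\|_p\le C_p.
\end{equation}
If $n\le t\le2n$, the sets $\{j:|j|\le t\}$ and $B^*$ differ in at most $2n+1$ customers, each with $q_j(-1)\le G(n)$. Proposition~4 therefore gives
$$\|W(n)-\overline Z(t)-\e M_n\|_p\le C_p\kappa(n),\qquad n\le t\le2n.$$
Applying this to the pairs $(n,2n)$ and $(2n,2n)$, we find that $\|W(2n)-W(n)\|_p\le C_p\kappa(n)$. Since $W(\cdot)$ is non-decreasing, the first bound in (\ref{idle}) follows for $t\ge8$, as does (\ref{main}) with $\eps=0$. For $t\le8$ they are immediate, because $W(2t)\le N(-16,0]$ and $|Z(t)|\le8$.

The workload equals the work that has arrived, minus the elapsed time, plus the idle time. Taking expectations,
\begin{equation}\label{mean}
\e W(t)=\int_0^t\Pro(W(s)=0)\,ds.
\end{equation}
The integrand is non-increasing, so $t\,\Pro(W(t)=0)\le2\,\e[W(t)-W(t/2)]$. This completes the proof of (\ref{idle}).

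Finally, let $\eps>0$. Since $\eps\tau\le\kappa(\tau)$, we have $W_\eps(t)\ge W(\tau)-\kappa(\tau)$. If $t\le t_\eps$, then $W_\eps(t)\le W(\tau)$. Otherwise $\eps\tau=\kappa(\tau)$, and we split $[\tau,\infty)$ into the intervals $[2^{k-1}\tau,2^k\tau]$. In either case, with $D_k=W(2^k\tau)-W(\tau)$,
\begin{equation}\label{heavy}
W_\eps(t)-W(\tau)\le\sum_{k\ge1}\big(D_k-2^{k-1}\kappa(\tau)\big)^+\le\sum_{k\ge1}\frac{D_k^3}{4^{k-1}\kappa(\tau)^2}.
\end{equation}
By (\ref{kappa}) and (\ref{idle}), $\|D_k\|_{3p}\le C_p2^{k/2}\kappa(\tau)$. So the $k$th term has $L^p$ norm at most $C_p2^{-k/2}\kappa(\tau)$. This proves the second bound in (\ref{main}), and the first follows from the case $\eps=0$.
\end{proof}

\section{Matching Lower Bounds}

We next show that $v$ and $\kappa$ are the correct quantities. We start with an anti-concentration estimate.

\begin{prop}
Let $r\ge1$ be an integer, and let $Y$ be a rv determined by the arrivals in $H=(-\infty,-2r]\cup(-r,0]$. Then, for $x\ge0$,
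$$\Pro\big(|N(-2r,-r]-Y|\le x\big)\le C(1+x)\big(rG(2r)\big)^{-1/2}.$$
\end{prop}

\begin{proof}
Given $U$, let $\alpha_j$ and $\beta_j$ be the probabilities that customer $j$ arrives in $(-2r,-r]$ and in $(0,\infty)$, respectively. Condition also on which customers arrive in $H$, and when. Then $N(-2r,-r]$ is a sum of independent indicators with variance $\sigma^2=\sum\alpha_j\beta_j/(\alpha_j+\beta_j)^2$, the sum being over the remaining customers. By the Berry--Esseen theorem, the conditional probability in question is at most $C(1+x)/\sigma$.

Given $U$ alone, $\sigma^2$ is a sum of independent rv's with values in $[0,1]$, and its mean $\mu$ satisfies
$$\mu\ge\sum_j\alpha_j\beta_j\ge r\,\Pro(\xi_1-\xi_0\ge2r)\ge rG(2r)/4.$$
The last step uses the fact that $0$ is a median. By Chebyshev's inequality, $\sigma^2<\mu/2$ has conditional probability at most $4/\mu$, and the result follows.
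\end{proof}

We write $a\asymp b$ when $a/b$ lies between two positive absolute constants.

\begin{theorem}
Under the assumptions of Theorem~1,
\begin{equation}\label{variance}
1+\var W_\eps(t)\asymp1+v(\tau).
\end{equation}
Furthermore, for $1\le t<\infty$,
\begin{equation}\label{sharp}
1+\sup_{1\le s\le t}s\,\Pro(W(s)=0)\asymp\kappa(t),\qquad1+\sup_{1\le s\le t}\var\big(W(s)-Z(s)\big)\asymp\kappa(t)^2.
\end{equation}
In particular, each of the properties $\Pro(W(t)=0)=O(1/t)$ and $\var(W(t)-Z(t))=O(1)$ holds if and only if $\Pro(|\xi|\ge x)=O(1/x)$.
\end{theorem}

\begin{proof}
We have $|\sum_{|j|\le t}q_j(-1)-v(t)|\le C$ and $q_j(-1)\le1/2$. So (\ref{Z}) gives
\begin{equation}\label{varZ}
1+\var Z(t)\asymp1+v(t).
\end{equation}
All the upper bounds now follow from Theorem~1 and (\ref{kappa}).

For the lower bounds, let $t'$ be a horizon for which $\kappa'=\kappa(t')$ exceeds a large absolute constant. Choose $x\le t'$ with $xG(x)\ge\kappa'^2/2$, and put $r=\lfloor x/3\rfloor$. Then $3r\le t'$ and $rG(3r)\ge\kappa'^2/8$. Let $W^*=\sup_{2r\le s\le3r}[N(-s,0]-s]$. By stationarity, $\e W^*=\e W(r)$. Proposition~5 applies to $W^*-W(r)$ and gives $\e|W^*-W(r)|\ge c\kappa'$. Since $W(3r)-W(r)\ge(W^*-W(r))^+$, this and (\ref{idle}) yield
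\begin{equation}\label{incr}
c\kappa'\le\e[W(3r)-W(r)]\le\|W(3r)-W(r)\|_2\le C\kappa'.
\end{equation}
By (\ref{mean}), $2r\,\Pro(W(r)=0)\ge c\kappa'$. Taking $t'=t$ proves the first part of (\ref{sharp}), the case of small $\kappa(t)$ being trivial.

Next put $R(s)=\overline W(s)-\overline Z(s)$. Since $W(3r)\ge W(r)$, (\ref{incr}) implies
$$R(3r)-R(r)\ge\overline Z(r)-\overline Z(3r)-C\kappa'.$$
By (\ref{Z}), up to an error bounded in $L^2$, $\overline Z(r)-\overline Z(3r)$ is a sum of independent centered rv's bounded by $1$, with variance at least $c\kappa'^2$. By the Berry--Esseen theorem, for large $\kappa'$ it exceeds $(C+1)\kappa'$ with probability bounded away from $0$. So $\|R(3r)\|_2+\|R(r)\|_2\ge c\kappa'$, which proves the second part of (\ref{sharp}).

It remains to prove the lower bound in (\ref{variance}). By (\ref{incr}) and the Paley--Zygmund inequality, there is an absolute $c_1\in(0,1)$ such that $W(3r)-W(r)>c_1\kappa'$ with probability at least $c_1$. Suppose that $\kappa(\tau)$ is large, and take $t'=c_1^2\tau$. Then $\kappa'\ge c_1\kappa(\tau)$ and $\eps t'\le c_1^2\kappa(\tau)\le c_1\kappa'$. On the event just mentioned we thus have $W_\eps(3r)>W_\eps(r)$, and so
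$$W_\eps(t)=\sup_{r\le s\le t}\big[N(-s,0]-(1+\eps)s\big].$$
Apply Proposition~5, with $\lfloor r/2\rfloor$ in place of $r$, to this supremum. For small enough $c$, it lies within $c\kappa'$ of $\e W_\eps(t)$ with probability at most $c_1/2$. Hence $\kappa(\tau)^2\le C(1+\var W_\eps(t))$, a bound that is trivial when $\kappa(\tau)$ is not large. By Theorem~1,
$$\var Z(\tau)\le2\var W_\eps(t)+C\kappa(\tau)^2\le C\big(1+\var W_\eps(t)\big),$$
and (\ref{varZ}) completes the proof.
\end{proof}

\section{Limit Laws}

In this section the distribution of $\xi$ is fixed, and constants may depend on it. Limits are taken as $\tau\to\infty$. This covers both $W(t)$ as $t\to\infty$ and $W_\eps(\infty)$ as $\eps\downarrow0$.

\begin{corollary}
Suppose that $v$ is unbounded and slowly varying. Then, as $\tau\to\infty$, $\var W_\eps(t)\sim v(\tau)$ and
$$v(\tau)^{-1/2}\big(W_\eps(t)-\e W_\eps(t)\big)\Rightarrow\mathcal N(0,1).$$
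In particular, (\ref{cauchy}) holds if $G(x)\sim d/x$ with $d>0$.
\end{corollary}

\begin{proof}
Since $xG(x)\le2(v(x)-v(x/2))=o(v(x))$ and $v(x)\uparrow\infty$, we have $\kappa(\tau)^2=o(v(\tau))$. By Theorem~1 and (\ref{Z}), we may replace $\overline W_\eps(t)$ by $-\sum_{|j|\le\tau}\zeta_j(-1)$. The terms are independent and bounded. Their total variance is asymptotic to $v(\tau)$, because $q_j(-1)\to0$ as $|j|\to\infty$. The Lindeberg central limit theorem now applies. If $G(x)\sim d/x$, then $\kappa$ is bounded, so that $v(t_\eps)\sim d\log(1/\eps)$.
\end{proof}

When $\e|\xi|<\infty$, the error allowed by Theorem~1 is of the same order as $Z$ itself. We next show that it vanishes for regular right tails. The tail condition below holds whenever $\xi$ has a hazard rate $h$ with $\liminf_{x\to\infty}xh(x)>1$. It therefore covers the normal, exponential, gamma, Weibull and lognormal distributions, and Pareto-like densities with finite mean.

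\begin{theorem}
Suppose that $\e|\xi|<\infty$ and that, for some $\alpha>1$, $x^\alpha\Pro(\xi>x)$ is positive and non-increasing for all large $x$. Put $Z_*=Z(\infty)+U$. Then
$$W_\eps(t)-\e W_\eps(t)\to Z_*-\e Z_*$$
in $L^p$ for every $p\ge1$, as $\tau\to\infty$.
\end{theorem}

\begin{proof}
For real $s$, put
$$\cL(s)=\sum_jI(j\le s<T_j),\quad\cE(s)=\sum_jI(T_j\le s<j),\quad Y(s)=s-\lfloor s\rfloor+\cL(s)-\cE(s).$$
As in Proposition~2 of \cite{ACGX22}, $Y(s')-Y(s)=s'-s-N_0(s,s']$. Therefore,
$$W(t)=Q(t)+Z_*-1,\qquad Q(t)\overset{\Delta}{=}\sup_{0\le s\le t}Y(-U-s).$$
By Theorem~1, $\overline Q(t)$ is bounded in every $L^p$. Since $\xi^+$ is unbounded, the criterion of \cite{AG22} stated in Section~1 gives $\e Q(t)\to\infty$. We will show that $\overline Q(t)\to0$ in probability.

The supremum of $Y$ over an interval of length $2$ is tight, so it suffices to treat $Q_n=\sup_{0\le s\le n}Y(s)$ for integer $n$. Fix $\delta>0$, and let $m=m(n)\to\infty$ be any sequence for which $Q_n-m$ is tight. We prove that
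\begin{equation}\label{product}
\Pro(Q_n<m)\,\Pro(Q_n>m+\delta)\to0.
\end{equation}
Taking $m$ to be a median of $Q_n$ plus $\delta$, and then that median minus $2\delta$, shows that $Q_n$ concentrates at its median, as required.

Let $\sigma=\inf\{s\ge0:Y(s)\ge m\}$. Then $\Pro(\sigma=0)\to0$. We work on $\{0<\sigma\le n\}$, and call an event \textit{negligible} if its intersection with this one has probability tending to $0$. Since $Y$ has no upward jumps, $Y(\sigma)=m$. Thus $\sigma\in m+\Z$ and $\cL(\sigma)=\lfloor m\rfloor+\cE(\sigma)$.

We first show that $\cE(\sigma)$ is tight. The first maximizer $s^*$ of $\cL$ on $[0,n]$ is an integer determined by the $\xi_j^+$'s. Conditioning on these and using $\Pro(\xi\le0)\ge1/2$ gives $\e\,\cE(s^*)\le2\e|\xi|$. Tightness follows from
$$\cE(\sigma)\le\cL(s^*)-m+1\le Q_n-m+1+\cE(s^*).$$

We next determine which customers are late at time $\sigma$. Say that customer $\lfloor\sigma\rfloor-a$ has \textit{rank} $a\ge0$, and put $u_a=\Pro(\xi>a+m-\lfloor m\rfloor)$. For $a<b$, our assumption gives $u_b/u_a\le C((a+1)/b)^\alpha$. Suppose that $\sigma=s$, that rank $b$ is late, and that rank $a$ has arrived, with perturbation $x$. Give perturbation $x$ to rank $b$ instead, and let rank $a$ be late. This does not raise $Y$ on $[0,s]$ and does not change $Y(s)$, so still $\sigma=s$. Conditioning on the other customers and summing over $s$, we obtain
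\begin{equation}\label{swap}
\Pro(0<\sigma\le n,\ \text{rank $b$ is late and rank $a$ is not})\le u_b/u_a.
\end{equation}
If $a\le m^{1/3}$, at least $m/2$ ranks above $a$ are late. Summing (\ref{swap}) over $b>a$ shows that rank $a$ has arrived with probability at most $C(a+1)/m$. So, outside a negligible event, all ranks up to $m^{1/3}$ are late. Since $\cE(\sigma)$ is tight, some rank $a\le2m$ has arrived, again outside a negligible event. Choose $\gamma>(\alpha+1)/(\alpha-1)$ and sum (\ref{swap}) over $a\le2m$ and $b\ge m^\gamma$. We find that it is negligible for any rank $b\ge m^\gamma$ to be late.

Now condition on the history up to time $\sigma$. The customers yet to arrive are independent, with $T_j$ conditioned to exceed $\sigma$. Put $\ell=m^{2\gamma}$. The probability that some rank below $m^\gamma$ is still late at time $\sigma+\ell$ is at most $Cm^\gamma(m^\gamma/\ell)^\alpha\to0$.

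Let $H(s)$ be the number of ranks up to $m^{1/3}$ that arrive in $(\sigma,\sigma+s]$. Let $L(s)$ be the number of customers $j\in(\sigma,\sigma+s]$ with $T_j>\sigma+s$. Then
\begin{equation}\label{drop}
Y(\sigma+s)-m\le\min\big(s,\ 1+\cE(\sigma)+L(s)-H(s)\big).
\end{equation}
For $j>\sigma$, the conditioning at most doubles any probability, so $\e e^{2L(s)}\le C$. Since $L$ increases only when $\sigma+s$ is an integer, a union bound shows that $\sup_{s\geq 0}[L(s)-\log(2+s)]$ is tight. A late customer whose rank $a$ exceeds a fixed constant arrives within time $s$ with probability at least $s/(a+1+s)$. Hence, for each fixed $s>0$, Chebyshev's inequality gives $H(s)\ge(s/4)\log m$ outside a negligible event. Use this at $s=\delta$ and at $s=12\gamma$. Since $H$ is non-decreasing, (\ref{drop}) shows that $Y\le m+\delta$ on $[\sigma,\sigma+\ell]$, outside a negligible event.

To treat later times, let $(\tilde T_j)$ be a copy of $(T_j)$ that is independent of the history up to $\sigma$, and let $\tilde Y$ be its associated process. For each customer yet to arrive, set $T_j=\tilde T_j$ if $\tilde T_j>\sigma$, and otherwise draw $T_j$ afresh from its conditional law. Then $Y\le\tilde Y$ on $[\sigma+\ell,\infty)$, unless a redrawn customer arrives after $\sigma+\ell$. For $j\le\sigma$, we have seen that this is negligible. For $j>\sigma$, its probability is at most
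$$2\sum_{d\ge0}\Pro(\xi\le-d)\,\Pro(\xi>\ell-d-1),$$
which tends to $0$ by dominated convergence. Consequently,
$$\Pro(Q_n>m+\delta)\le\Pro(\sigma\le n)\,\Pro(Q_n>m+\delta)+o(1).$$
Since $\Pro(\sigma>n)\ge\Pro(Q_n<m)$, this gives (\ref{product}) and proves the theorem for $\eps=0$.

Finally, $Q(2t)$ is the maximum of two rv's distributed as $Q(t)$. So $W(2t)-W(t)\to0$ in every $L^p$. Each term on the right of (\ref{heavy}) therefore tends to $0$ in $L^1$, and so does the sum, by dominated convergence. In the other direction, $W_\eps(t)\ge W(2^{-k}\tau)-2^{-k}\kappa(\tau)$ for every fixed $k$, and $\kappa$ is bounded. Thus $W_\eps(t)-W(\tau)\to0$ in probability. By (\ref{main}), the convergence holds in every $L^p$, proving the theorem.
\end{proof}

Some regularity is needed in Theorem~3. If $\xi$ is integer valued with finite mean, then $Q(t)$ is an integer unless $W(t)=0$. If also $\xi^+$ is unbounded, then $\e Q(t)$ passes continuously through all large values, so $\overline Q(t)$ cannot tend to $0$.

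\cite{AG22} observed that stability is not preserved under time-reversal, which replaces $\xi$ by $-\xi$. The functions $v$ and $\kappa$ are unchanged by this operation. According to Theorem~2, the order of $1+\var W_\eps(t)$ is therefore preserved, as is the property $\Pro(W(t)=0)=O(1/t)$. Theorem~1 reconciles the two facts. When $\Pro(|\xi|\ge x)=O(1/x)$, the idleness accumulated over the whole past contributes a backlog that is deterministic up to an error of bounded variance. The asymmetry between lateness and earliness lies in the size of that backlog. The remaining randomness comes from the customers who are early or late at the present moment, and there the two tails play equal roles.

\begin{thebibliography}{99}
\bibitem[Araman et~al.(2022)]{ACGX22} Araman, V.~F., H.~Chen, P.~W. Glynn, L.~Xia. 2022. On a single server queue fed by scheduled traffic with Pareto perturbations. \textit{Queueing Systems} \textbf{100} 61--91.
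\bibitem[Araman and Glynn(2012)]{AG12} Araman, V.~F., P.~W. Glynn. 2012. Fractional Brownian motion with $H<1/2$ as a limit of scheduled traffic. \textit{J. Appl. Probab.} \textbf{49}(3).
\bibitem[Araman and Glynn(2022)]{AG22} Araman, V.~F., P.~W. Glynn. 2022. Stability of a queue fed by scheduled traffic at critical loading. arXiv:2212.04164.
\bibitem[Araman and Glynn(2023)]{AG23} Araman, V.~F., P.~W. Glynn. 2023. Gaussian limits for scheduled traffic with super-heavy tailed perturbations. arXiv:2303.05939.
\bibitem[Bramson and Zeitouni(2009)]{BZ09} Bramson, M., O.~Zeitouni. 2009. Tightness for a family of recursion equations. \textit{Ann. Probab.} \textbf{37} 615--653.
\bibitem[Bramson and Zeitouni(2012)]{BZ12} Bramson, M., O.~Zeitouni. 2012. Tightness of the recentered maximum of the two-dimensional discrete Gaussian free field. \textit{Comm. Pure Appl. Math.} \textbf{65} 1--20.
\bibitem[Chatterjee(2007)]{Chatterjee07} Chatterjee, S. 2007. Stein's method for concentration inequalities. \textit{Probab. Theory Related Fields} \textbf{138} 305--321.
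\bibitem[Chen and Zhao(1997)]{Chen97} Chen, H., Y.~J. Zhao. 1997. A new queueing model for aircraft landing process. AIAA Paper 97-3737.
\bibitem[Dekking and Host(1991)]{DH91} Dekking, F.~M., B.~Host. 1991. Limit distributions for minimal displacement of branching random walks. \textit{Probab. Theory Related Fields} \textbf{90} 403--426.
\bibitem[Ding et~al.(2017)]{DRZ17} Ding, J., R.~Roy, O.~Zeitouni. 2017. Convergence of the centered maximum of log-correlated Gaussian fields. \textit{Ann. Probab.} \textbf{45} 3886--3928.
\bibitem[Fang(2012)]{Fang12} Fang, M. 2012. Tightness for maxima of generalized branching random walks. \textit{J. Appl. Probab.} \textbf{49}(3). arXiv:1012.0826.
\bibitem[Kahane(1985)]{Kahane85} Kahane, J.-P. 1985. Sur le chaos multiplicatif. \textit{Ann. Sci. Math. Qu\'ebec} \textbf{9} 105--150.
\bibitem[Kingman(1962)]{Kingman62} Kingman, J.~F.~C. 1962. On queues in heavy traffic. \textit{J. Roy. Statist. Soc. B} \textbf{24} 383--392.
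\bibitem[Loynes(1962)]{Loynes62} Loynes, R.~M. 1962. The stability of a queue with non-independent inter-arrival and service times. \textit{Proc. Cambridge Philos. Soc.} \textbf{58} 497--520.
\bibitem[Stein(1986)]{Stein86} Stein, C. 1986. \textit{Approximate Computation of Expectations}. Institute of Mathematical Statistics, Hayward, CA.
\bibitem[Winsten(1959)]{Winsten59} Winsten, C.~B. 1959. Geometric distributions in the theory of queues. \textit{J. Roy. Statist. Soc. B} \textbf{21} 1--35.
\end{thebibliography}

\end{document}
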